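\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}\newcommand{\xh}{\widehat{\bm{x}}}\newcommand{\xs}{\bm{x}^{\sharp}}
\newcommand{\h}{\bm{h}}\newcommand{\p}{\bm{p}}\newcommand{\q}{\bm{q}}\newcommand{\g}{\bm{g}}
\newcommand{\vv}{\bm{v}}\newcommand{\uu}{\bm{u}}\newcommand{\z}{\bm{z}}\newcommand{\w}{\bm{w}}
\newcommand{\Err}{\mathcal{E}}\newcommand{\db}{\bar{\delta}}\newcommand{\Db}{\bar{\Delta}}

\begin{document}
\title{Worst-Case Error of Weighted BPDN With Partially Known Support Information: Sharp Constants and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case error of the weighted Basis Pursuit De-Noising (BPDN) under a bound on the Restricted Isometry Constant (RIC). Let $\epsilon$ be the noise level and $\Delta$ the distance from the RIC to its critical value. Earlier estimates contain a noise term of order at least $\epsilon/\Delta$. We prove that the true order for the tuned weighted BPDN is $\epsilon/\sqrt{\Delta}$, at every RIC order and outside a window of width $O(1/k)$ for sparsity $k$. This order is reached by a tuning rule that knows neither $\epsilon$ nor $\Delta$, and no tuning rule can improve it. In contrast, the constrained weighted $\ell_1$-minimization does lose a factor $1/\Delta$. We also find the asymptotically exact coefficients of the noise and compressibility terms and, for the unweighted BPDN at high orders, the exact constant in the square-root law.
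\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing \cite{CT,Donoho} is concerned with the reconstruction of a nearly sparse signal $\xh\in\mathbb{R}^{n}$ from
\begin{align*}
\bm{b}=A\xh+\z,\qquad\|\z\|_2\leq\epsilon,
\end{align*}
where $A\in\mathbb{R}^{m\times n}$ is the measurement matrix. For $k$-sparse signals and the $\ell_1$-minimization, the sharp condition on the Restricted Isometry Constant (RIC) is $\delta_{tk}<\sqrt{(t-1)/t}$ when $t\geq4/3$ \cite{CZ}, and $\delta_{tk}<t/(4-t)$ when $t<4/3$ \cite{ZL}.

In many applications one also has Partially Known Support Information (PKSI), in the form of a set $K\subseteq[n]=\{1,\dots,n\}$ that estimates the support. It is usually exploited by solving
\begin{align}\label{con}
\min_{\x}\|\x\|_{\w,1}\triangleq\sum_{i}w_i|x_i|\quad s.t.\quad\|\bm{b}-A\x\|_2\leq\epsilon,
\end{align}
with $w_i=w\in[0,1]$ on $K$ and $w_i=1$ elsewhere. Friedlander \emph{et al.} \cite{FMSY} showed that an accurate $K$ relaxes the recovery condition. Chen \emph{et al.} \cite{CLW} obtained the condition
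\begin{align}\label{cond}
\delta_{tk}<\db\triangleq\sqrt{\frac{t-d}{t-d+\theta^2}},\qquad t>d,
\end{align}
with $d$ and $\theta$ as in \eqref{dtheta}, and a noise term of order $\epsilon/(\db-\delta_{tk})$. Ge \emph{et al.} \cite{GCN1,GCN2,GCN3} treated lower orders and weighted $\ell_p$ penalties.

The subject of this paper is the weighted Basis Pursuit De-Noising (BPDN)
\begin{align}\label{bpdn}
\min_{\x}\|\x\|_{\w,1}+\frac{1}{2\lambda}\|\bm{b}-A\x\|_2^2,\qquad\lambda>0.
\end{align}
Wang and Wang \cite{WW} proved that \eqref{cond} is also sufficient for \eqref{bpdn}. Near the threshold, their error estimate has the order
\begin{align}\label{old}
\frac{1}{\db-\delta_{tk}}\left(\sqrt{k}\lambda+\epsilon+\frac{\epsilon^2}{\sqrt{k}\lambda}+\frac{\eta}{\sqrt{k}}\right),
\end{align}
where $\eta$ is the weighted tail of $\xh$. No choice of $\lambda$ brings \eqref{old} below the order known for \eqref{con}. A matrix analogue appears in \cite{WZW}, and upper and lower error bounds for $w=1$ are studied in \cite{FTZ}. Most recently, R.~Y.~Zhang \cite{RYZ} reached the sharp threshold at every order for $w=1$ and exactly sparse signals, with $\lambda$ calibrated to $\|A^T\z\|_\infty$. The constant in that error bound grows like the inverse square of the gap. These works locate the range in which recovery is possible, but they leave open how large the error really is near the end of this range.

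The main contribution of this paper is an answer to that question. Theorem \ref{T1} improves \eqref{old} under the hypothesis of \cite{WW}. Theorem \ref{T2} identifies the worst-case error up to $O(\sqrt{k}\lambda)$ and a rounding term. Theorem \ref{T3} shows that optimal tuning amplifies the noise by the inverse \emph{square root} of the gap, which separates \eqref{bpdn} from \eqref{con}. Theorem \ref{T4} gives the exact constant of this law for $w=1$ and $t\geq4/3$.

\section{Notations and Preliminaries}
We write $\p_S$ for the vector that agrees with $\p$ on $S$ and vanishes elsewhere, and $\p_{\max(s)}$ for a best $s$-term approximation of $\p$. The set $E$ indexes the $k$ largest entries of $\xh$ in magnitude. We let $|K|=\rho k$, $|E\cap K|=\alpha\rho k$ and, as in \cite{CLW,WW},
\begin{align}\label{dtheta}
\theta=w+(1-w)\sqrt{1+\rho-2\alpha\rho},\qquad
d=\begin{cases}\max\{1,1+\rho-2\alpha\rho\},&w<1,\\1,&w=1.\end{cases}
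\end{align}
We assume $\|\xh_{E^c}\|_{\w,1}=w\|\xh_{E^c}\|_1+(1-w)\|\xh_{K^c\cap E^c}\|_1\leq\eta$, and put
\begin{align*}
N=2\eta+\frac{\epsilon^2}{4\lambda},\qquad\psi(\p)=\|\p_{E^c}\|_{\w,1}-\|\p_E\|_{\w,1}.
\end{align*}
Coordinates may be appended to a vector. They lie outside $E\cup K$ and so have weight one.

\begin{definition}
The RIC $\delta_s$ of $A$ is the least $\delta\geq0$ such that $(1-\delta)\|\x\|_2^2\leq\|A\x\|_2^2\leq(1+\delta)\|\x\|_2^2$ for all $s$-sparse $\x$. We write $\delta_{tk}$ for $\delta_{\lceil tk\rceil}$.
\end{definition}

Throughout, $s=\lceil tk\rceil\geq2$, $\delta\in(0,1)$, and
\begin{align*}
\beta=\frac{\delta}{\sqrt{1-\delta^2}},\qquad\kappa=\frac{2\delta}{1+\delta},\qquad\text{so that}\quad\beta^2=\frac{\kappa^2}{4(1-\kappa)}.
\end{align*}
Let $\mathcal{V}_\delta$ be the set of nonnegative vectors $\vv$, of any finite length, with $\|\vv_{\max(s)}\|_2^2\leq\kappa\|\vv\|_2^2$.

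Problem \eqref{bpdn} is equivalent to a convex quadratic program that is bounded below, so it has a solution. Let $\xs$ be any solution and $\h=\xs-\xh$. Optimality means that there is a vector $\g$ with
\begin{align}\label{kkt}
A^TA\h=A^T\z-\lambda\g,\qquad|g_i|\leq w_i,\qquad g_ix_i^\sharp=w_i|x_i^\sharp|.
\end{align}

We need five lemmas. The first one tests \eqref{kkt} against the solution of an auxiliary problem whose data is the error $\h$. This adapts the Aubin--Nitsche duality argument from finite element analysis \cite{Nitsche}.

\begin{lemma}\label{L1}
For each $\mu>0$ there is a vector $\p$ with $|p_i|\leq|h_i|$ for all $i$ such that
\begin{align}
\langle A\p_S,A\p\rangle&\leq\mu\langle\p_S,\h\rangle\quad\text{for all }S\subseteq[n],\label{L1a}\\
\mu\langle\h,\h-\p\rangle+\lambda\psi(\p)&\leq\epsilon\|A\p\|_2-\|A\p\|_2^2+2\lambda\eta\leq\lambda N.\label{L1b}
\end{align}
\end{lemma}
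\begin{IEEEproof}
Let $\p$ minimize $\frac12\|A\q\|_2^2-\mu\langle\h,\q\rangle$ over the box of all $\q$ with $q_i=c_ih_i$, $c_i\in[0,1]$. For every $\q$ in the box,
\[
\langle A\p,A(\q-\p)\rangle\geq\mu\langle\h,\q-\p\rangle.
\]
The choice $\q=\p-\p_S$ gives \eqref{L1a}. The choice $\q=\h$, together with \eqref{kkt}, gives
\[
\mu\langle\h,\h-\p\rangle\leq\langle\z,A\p\rangle-\lambda\langle\g,\p\rangle-\|A\p\|_2^2.
\]
For $i\in E$ we have $g_ip_i\geq-w_i|p_i|$. For $i\notin E$ we have $g_ih_i\geq w_i(|x_i^\sharp|-|\widehat{x}_i|)\geq w_i|h_i|-2w_i|\widehat{x}_i|$, and multiplying by $c_i$ yields $g_ip_i\geq w_i|p_i|-2w_i|\widehat{x}_i|$. Hence $\langle\g,\p\rangle\geq\psi(\p)-2\eta$. Since $\epsilon y-y^2\leq\epsilon^2/4$ for all $y$, \eqref{L1b} follows.
\end{IEEEproof}

We say that $\p$ has \emph{defect} $e\geq0$ if
\begin{align}\label{head}
\|\p_F\|_2\leq\frac{\beta\|\p_{F^c}\|_1}{\sqrt{s-|F|}}+e\qquad\text{whenever }|F|<s.
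\end{align}
In \cite[Lemma 2]{WW} this inequality appears with $e$ proportional to $\|A\p\|_2$. We need a version that can make use of \eqref{L1a}.

\begin{lemma}\label{L2}
Let $\delta_s\leq\delta$, $|F|<s$ and $\p_F\neq0$. Then there are $H\supseteq F$ and $a\in[1-\delta,1+\delta]$ such that
\begin{align}\label{fine}
\|\p_H\|_2\leq\frac{\beta_a\|\p_{F^c}\|_1}{\sqrt{s-|F|}}+\frac{\langle A\p_H,A\p\rangle}{a\|\p_H\|_2},
\end{align}
where $\beta_a=\sqrt{\delta^2-(1-a)^2}/a$ satisfies
\begin{align}\label{betaa}
\beta^2-\beta_a^2=\frac{(a-1+\delta^2)^2}{a^2(1-\delta^2)}\geq0.
\end{align}
In particular, null vectors of $A$ have defect $0$, and the vector of Lemma \ref{L1} has defect $\mu\|\h\|_2/(1-\delta)$.
\end{lemma}
\begin{IEEEproof}
We use \cite[Lemma 1.1]{CZ}: if $r$ is a positive integer, $\|\q\|_\infty\leq\tau$ and $\|\q\|_1\leq r\tau$, then $\q$ is a convex combination of $r$-sparse vectors $\uu$ with $\operatorname{supp}\uu\subseteq\operatorname{supp}\q$ and $\|\uu\|_\infty\leq\tau$.

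Put $\ell=s-|F|$, $\tau=\|\p_{F^c}\|_1/\ell$, $J=\{i\notin F:|p_i|>\tau\}$ and $H=F\cup J$. Then $|J|<\ell$, and the quoted lemma applies to $\p_{H^c}$ with $r=\ell-|J|$. Each resulting $\uu$ satisfies $\|\uu\|_2\leq\sqrt{\ell}\tau$ and $|H\cup\operatorname{supp}\uu|\leq s$.

Let $\bm{y}=\p_H/\|\p_H\|_2$ and $a=\|A\bm{y}\|_2^2$. For $\uu\neq0$, the Gram matrix of $A\bm{y}$ and $A\uu/\|\uu\|_2$ differs from the identity by at most $\delta$ in spectral norm. The first column of the difference gives $(a-1)^2+\langle A\bm{y},A\uu\rangle^2/\|\uu\|_2^2\leq\delta^2$. Averaging over $\uu$, we obtain
\[
\langle A\bm{y},A\p\rangle\geq a\|\p_H\|_2-a\beta_a\sqrt{\ell}\tau,
\]
which is \eqref{fine}. Identity \eqref{betaa} is checked by expansion. The last assertion follows from \eqref{L1a}, \eqref{fine} and \eqref{betaa}.
\end{IEEEproof}

\begin{lemma}\label{L3}
Let $\delta_s\leq\delta$ and $\Lambda,c>0$. Suppose that $\psi(\p)\geq\Lambda\|\p\|_2-ce$ whenever $\p$ has defect $e$. Then
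\[
\|\h\|_2\leq\frac{N}{\Lambda}+\frac{c\lambda}{1-\delta}.
\]
\end{lemma}
\begin{IEEEproof}
Assume $\h\neq0$ and take $\mu=\lambda\Lambda/\|\h\|_2$ in Lemma \ref{L1}. Then $\p$ has defect $e=\lambda\Lambda/(1-\delta)$, and $\mu\langle\h,\h-\p\rangle\geq\lambda\Lambda(\|\h\|_2-\|\p\|_2)$. Thus \eqref{L1b} gives $\Lambda\|\h\|_2\leq N+\Lambda\|\p\|_2-\psi(\p)\leq N+ce$.
\end{IEEEproof}

The next lemma uses \eqref{head} for all sizes of $F$ at once.

\begin{lemma}\label{L4}
If $\p\neq0$ has defect $e$, then there is $\vv\in\mathcal{V}_\delta$ with
\[
\|\vv\|_2\geq\|\p\|_2,\qquad\psi(\vv)\leq\psi(\p)+\frac{\sqrt{s}\,e}{\beta}+\frac{2\|\vv\|_2}{\sqrt{\kappa s}},
\]
such that fewer than $s$ entries of $\vv$ exceed its smallest nonzero entry.
\end{lemma}
\begin{IEEEproof}
We may assume $\p\geq0$. Let $a_1\geq a_2\geq\cdots$ be its entries followed by zeros, and let $a_0=\infty$.

\textbf{Step 1}: We select a level $\sigma$. For $0\leq f<s$ put
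\[
X_f^2=\sum_{i=1}^fa_i^2,\qquad Y_f=\sum_{i>f}a_i+\frac{\sqrt{s}\,e}{\beta},\qquad\sigma_f=\frac{\kappa Y_f}{2(s-f)}.
\]
By \eqref{head}, $X_f\leq\beta Y_f/\sqrt{s-f}$. Hence every $Y_f$ is positive and $(1-\kappa)X_f^2\leq(s-f)\sigma_f^2$. Fix the largest $f$ with $\sigma_f\leq a_f$, and let $\sigma=\max\{\sigma_f,a_{f+1}\}\in[a_{f+1},a_f]$.

We claim that $(s-f)(\sigma-\sigma_f)\leq\sigma$. This is clear if $\sigma=\sigma_f$ or $f=s-1$. Otherwise $\sigma=a_{f+1}<\sigma_{f+1}$, and $Y_f\geq Y_{f+1}$ gives $(s-f)\sigma_f\geq(s-f-1)\sigma$, as claimed. Consequently
\[
(1-\kappa)X_f^2+(s-f)\sigma^2-\kappa\sigma Y_f\leq(s-f)(\sigma-\sigma_f)^2\leq\sigma^2.
\]
With $L=\lceil Y_f/\sigma+1/\kappa\rceil$, this implies
\begin{align}\label{level}
s\sigma^2\leq X_f^2+(s-f)\sigma^2\leq\kappa(X_f^2+L\sigma^2).
\end{align}

\textbf{Step 2}: We flatten the tail. Let $F$ be the positions of $a_1,\dots,a_f$. Append to $\p_{F^c}$ entries from $[0,\sigma]$ whose sum is
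\[
L\sigma-\|\p_{F^c}\|_1\leq\sqrt{s}\,e/\beta+(1+1/\kappa)\sigma.
\]
The result belongs to the polytope $\{\q:\q_F=0,\ 0\leq q_i\leq\sigma,\ \sum_iq_i=L\sigma\}$. On this polytope $\psi$ is linear, so it is minimized at a vertex $\q$. Such a vertex has $L$ entries equal to $\sigma$ and no other nonzero entry.

Let $\vv=\p_F+\q$. Then $\|\vv\|_2^2=X_f^2+L\sigma^2\geq\|\p\|_2^2$ and $\psi(\vv)\leq\psi(\p)+\sqrt{s}\,e/\beta+(1+1/\kappa)\sigma$. Finally, \eqref{level} shows that $\vv\in\mathcal{V}_\delta$ and that $(1+1/\kappa)\sigma\leq2\|\vv\|_2/\sqrt{\kappa s}$.
\end{IEEEproof}

Our lower bounds use the scaled projections of \cite{CZ,CLW}, with the zero singular value replaced by an adjustable one.

\begin{lemma}\label{L5}
(a) Let $\|\vv\|_2=1$, $0\leq\nu\leq1+\delta$ and $(1+\delta-\nu)\|\vv_{\max(s)}\|_2^2\leq2\delta$. The last condition always holds if $\vv\in\mathcal{V}_\delta$. Then $\delta_s\leq\delta$ for
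\[
A_{\vv,\nu}=\sqrt{1+\delta}\,(I-\vv\vv^T)+\sqrt{\nu}\,\vv\vv^T.
\]
(b) Let $A$ be arbitrary, $\widehat{x}_i=-M$ for $i\in E$, and $\|\h\|_2<M$. Then $\g_E=-\w_E$, and
\begin{align}\label{test}
\langle A^TA\p,\h\rangle\geq\langle\z,A\p\rangle-\lambda\psi(\p)\qquad\text{for all }\p\geq0.
\end{align}
\end{lemma}
\begin{remark}
When proving a lower bound, we always take $M$ larger than that bound, so that $\|\h\|_2<M$ may be assumed. Unless stated otherwise, we also take $\xh_{E^c}=0$.
\end{remark}
\begin{IEEEproof}
Part (a) follows from $\|A_{\vv,\nu}\x\|_2^2=(1+\delta)\|\x\|_2^2-(1+\delta-\nu)\langle\vv,\x\rangle^2$ and the Cauchy--Schwarz inequality. In (b), $\xs$ is negative on $E$. Hence $\g_E=-\w_E$ and $\langle\g,\p\rangle\leq\psi(\p)$, and \eqref{kkt} gives \eqref{test}.
\end{IEEEproof}

\section{Main Results}
We begin with an explicit estimate under the hypothesis of \cite{WW}.

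\begin{theorem}\label{T1}
Assume that $t>d$ and $\delta_{tk}\leq\delta<\db$, so that $\sqrt{t-d}/\beta>\theta$. For every $0<\gamma\leq\sqrt{t-d}/\beta-\theta$, every solution of \eqref{bpdn} satisfies
\begin{align}\label{new}
\|\xs-\xh\|_2\leq\frac{\theta+\gamma}{1-\delta}\sqrt{k}\lambda+\frac{\sqrt{1+(\theta+\gamma)/\sqrt{d}}}{\gamma\sqrt{k}}\left(2\eta+\frac{\epsilon^2}{4\lambda}\right).
\end{align}
\end{theorem}

\begin{remark}[\textbf{Error Estimate}]
Let $\theta>0$, $\eta=0$ and $\Db=\db-\delta$. Take the largest admissible $\gamma$, which has the order $\Db$ near the threshold, and write $\zeta=\theta+\gamma$.

\textbf{Case 1)}: The choice $\lambda=\epsilon/\sqrt{k}$ considered in \cite{WW} gives the order $\epsilon/\Db$.

\textbf{Case 2)}: The value of $\lambda$ that minimizes \eqref{new} is larger, of order $\epsilon/\sqrt{k\Db}$. It gives
\[
\|\xs-\xh\|_2\leq\left(\frac{\zeta\sqrt{1+\zeta/\sqrt{d}}}{(1-\delta)\gamma}\right)^{1/2}\epsilon=O\left(\frac{\epsilon}{\sqrt{\Db}}\right).
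\]
For $t=2$, $d=\theta=1$ and $\delta=0.7$, this bound is below $15.5\epsilon$. The bound of \cite{WW} exceeds $7000\epsilon$ for every $\lambda$, and the bound of \cite{CLW} for \eqref{con} is about $367\epsilon$.
\end{remark}

\begin{IEEEproof}
Let $\p$ have defect $e$, and let $U=(E\setminus K)\cup(K\setminus E)$, so that $|U|=(1+\rho-2\alpha\rho)k$. Let $F$ index the $dk$ largest entries of $\p$ in magnitude, and put $X=\|\p_F\|_2$ and $Y=\|\p_{F^c}\|_1$. We have $|E|\leq dk$, and also $|U|\leq dk$ if $w<1$. Therefore, as in \cite{FMSY,WW},
\[
\psi(\p)=\|\p_{E^c}\|_1-w\|\p_E\|_1-(1-w)\|\p_U\|_1\geq Y-\theta\sqrt{k}X.
\]
Let $\zeta=\theta+\gamma$ and $Z=Y/(\zeta\sqrt{k})+e$. Since $\beta\zeta\sqrt{k}\leq\sqrt{s-dk}$, \eqref{head} gives $X\leq Z$. It follows that
\[
\psi(\p)\geq\gamma\sqrt{k}Z-\zeta\sqrt{k}\,e,\qquad\|\p\|_2^2\leq X^2+\frac{XY}{\sqrt{dk}}\leq\left(1+\frac{\zeta}{\sqrt{d}}\right)Z^2.
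\]
Now apply Lemma \ref{L3} with $\Lambda=\gamma\sqrt{k}/\sqrt{1+\zeta/\sqrt{d}}$ and $c=\zeta\sqrt{k}$.
\end{IEEEproof}

From now on we drop both $t>d$ and \eqref{cond}. Fix $E,K,w,s,\delta,\epsilon,\eta$. An \emph{instance} is a triple $(A,\xh,\z)$, of any dimensions, that satisfies $\delta_s\leq\delta$ and the standing assumptions on $\xh$ and $\z$. We consider three suprema over all instances:
\begin{itemize}
\item $\Err(\lambda)$ is the supremum of the errors of the solutions of \eqref{bpdn};
\item $\Err_{\rm con}$ is the supremum of the errors of the solutions of \eqref{con};
\item $\Err_{\rm path}$ is the supremum of $\inf\|\xs-\xh\|_2$, where the infimum runs over all $\lambda>0$ and all solutions of \eqref{bpdn}.
\end{itemize}
Thus $\Err_{\rm path}\leq\inf_\lambda\Err(\lambda)$, and $\Err_{\rm path}$ limits every tuning rule, even one that knows $\xh$. Define
\[
\Gamma=\inf\{\psi(\vv):\vv\in\mathcal{V}_\delta,\ \|\vv\|_2=1\},\qquad\omega=\frac{2}{\sqrt{\kappa s}}+\frac{3}{\sqrt{k}}.
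\]

\begin{theorem}\label{T2}
If $\Gamma>\omega$, then for all $\lambda>0$ and $\epsilon,\eta\geq0$,
\begin{align}\label{twosided}
\frac{2\eta+\epsilon^2/(4\lambda)}{\Gamma+\omega}-\frac{4\big(\Gamma+\sqrt{(1+\rho)k}\big)}{1-\delta}\lambda\leq\Err(\lambda)\leq\frac{2\eta+\epsilon^2/(4\lambda)}{\Gamma-\omega}+\frac{\sqrt{s}}{\beta(1-\delta)}\lambda,
\end{align}
and
\begin{align}\label{trivial}
\Err(\lambda)\geq\frac{\|\w_E\|_2}{1-\delta}\lambda+\frac{\epsilon}{\sqrt{1-\delta}}.
\end{align}
\end{theorem}

\begin{remark}[\textbf{Sharpness}]
In the setting of Theorem \ref{T3}(b) below, $\Gamma$ has the order $\sqrt{k}\Delta$, where $\Delta$ is the distance to the critical RIC. Hence \eqref{twosided} reads
\[
\Err(\lambda)=\left(1+O\Big(\frac{1}{k\Delta}\Big)\right)\frac{2\eta+\epsilon^2/(4\lambda)}{\Gamma}+O(\sqrt{k}\lambda),
\]
with implied constants independent of $\Delta$. The matrices in our lower bounds are square. They can be made as wide as desired by taking a direct sum with a wide matrix that has $\delta_s\leq\delta$. With zero signal and noise on the new block, the errors do not change.
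\end{remark}

\begin{IEEEproof}
\textbf{Step 1}: The vector $\vv$ of Lemma \ref{L4} satisfies $\psi(\vv)\geq\Gamma\|\vv\|_2$. Therefore
\begin{align}\label{coercive}
\psi(\p)\geq(\Gamma-\omega)\|\p\|_2-\sqrt{s}\,e/\beta
\end{align}
whenever $\p$ has defect $e$, and Lemma \ref{L3} gives the upper bound. For \eqref{trivial}, use \eqref{test} with $A=\sqrt{1-\delta}\,I$ and $\z=\epsilon\p$, where $\p\geq0$ is a unit vector supported on $E$ with $\w_E=\|\w_E\|_2\p$.

\textbf{Step 2}: We construct a nearly extremal direction. Take a unit vector $\p\in\mathcal{V}_\delta$ with $\psi(\p)\leq\Gamma+1/\sqrt{k}$. It is a null vector of $A_{\p,0}$, so it has defect $0$. Applying Lemma \ref{L4} and normalizing, we get a unit vector $\vv\in\mathcal{V}_\delta$ with
\[
\psi(\vv)\leq\Gamma+\omega-2/\sqrt{k}.
\]
Exchanging an entry in $E$ with a larger entry outside $E$ does not increase $\psi$. So we may assume that the $k$ largest entries lie in $E$, and then $v_i\leq1/\sqrt{k}$ outside $E$. The smallest nonzero entry $\sigma$ satisfies
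\[
1-\kappa\leq\|\vv-\vv_{\max(s)}\|_2^2\leq\sigma\|\vv\|_1\leq1.
\]
Moreover, $\|\vv\|_1\leq\psi(\vv)+2\|\vv_{E\cup K}\|_1\leq2\Gamma+2\sqrt{(1+\rho)k}$. Hence
\begin{align}\label{sigma}
\|\vv\|_1\leq\frac{1}{\sigma}\leq\frac{2(1+\delta)}{1-\delta}\big(\Gamma+\sqrt{(1+\rho)k}\big).
\end{align}

\textbf{Step 3}: We construct the instance. Let $R=N/(\Gamma+\omega)$. By \eqref{trivial}, we may assume $R>\epsilon/2$. Let $B$ be an inclusion-maximal subset of $\operatorname{supp}\vv\setminus E$ with $R\|\vv_B\|_{\w,1}\leq\eta$. Then
\begin{align}\label{B}
\psi(\vv)-2\|\vv_B\|_{\w,1}<\Gamma+\omega-\frac{2\eta}{R}=\frac{\epsilon^2}{4\lambda R}.
\end{align}
Indeed, if $B=\operatorname{supp}\vv\setminus E$, the left-hand side equals $-\|\vv\|_{\w,1}\leq-\Gamma<0$. Otherwise, maximality gives $\|\vv_B\|_{\w,1}>\eta/R-1/\sqrt{k}$. We choose
\[
\sqrt{\nu}=\frac{\epsilon}{2R},\qquad A=A_{\vv,\nu},\qquad\z=\epsilon\vv,\qquad\xh=-M\bm{1}_E-R\vv_B,\qquad M>R.
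\]

\textbf{Step 4}: Let $X=\langle\h,\vv\rangle\leq\|\h\|_2$. The components of \eqref{kkt} along $\vv$ and orthogonal to $\vv$ are
\begin{align}\label{split}
\nu X=\sqrt{\nu}\epsilon-\lambda\langle\g,\vv\rangle,\qquad(1+\delta)(\h-X\vv)=\lambda\big(\langle\g,\vv\rangle\vv-\g\big).
\end{align}
Suppose first that $\xs$ is negative on $B$. Then $g_i=-w_i$ on $E\cup B$, so $\langle\g,\vv\rangle$ is at most the left-hand side of \eqref{B}. Thus $\nu X>\epsilon^2/(4R)=\nu R$, which forces $\nu>0$ and $X>R$.

Otherwise $h_i\geq Rv_i$ for some $i\in B$. Dividing the $i$-th coordinate of the second equation in \eqref{split} by $v_i\geq\sigma$, we get $(1+\delta)(R-X)\leq\lambda(\|\vv\|_1+1/\sigma)$. Together with \eqref{sigma}, this proves the lower bound in \eqref{twosided}.
\end{IEEEproof}

We next express the error through the distance to the critical RIC. Assume $\w_E\neq0$, which only excludes the case where $w=0$ and $E\subseteq K$. Define
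\[
\delta^*=\inf\{\delta'\in(0,1):\psi(\vv)\leq0\text{ for some unit }\vv\in\mathcal{V}_{\delta'}\},\qquad\Delta=\delta^*-\delta.
\]

\begin{theorem}\label{T3}
Let $\epsilon>0$ and $\delta_0\in(0,1/2)$. The constant $C_0$ and the implied constants below depend only on $t,\rho,\alpha,w,\delta_0$.

(a) If $\Delta<0$, then $\Err_{\rm path}=\infty$. If $\Delta>0$, then $\Err_{\rm path}\geq\epsilon\sqrt{\delta^*/\Delta}$.

(b) There is $C_0$ such that, if $\delta_0\leq\delta\leq1-\delta_0$ and $\Delta\geq C_0/k$, then
\begin{gather}
\Err(\lambda)\asymp\sqrt{k}\lambda+\frac{1}{\sqrt{k}\Delta}\Big(\eta+\frac{\epsilon^2}{\lambda}\Big),\qquad\inf_{\lambda>0}\Err(\lambda)\asymp\frac{\epsilon}{\sqrt{\Delta}}+\frac{\eta}{\sqrt{k}\Delta},\label{law}\\
\Err_{\rm con}\gtrsim\frac{\epsilon}{\Delta}.\label{conlow}
\end{gather}

(c) Let $\lambda_0>0$ and $D=\sqrt{s}/\delta_0^2$, and let $\x^{(j)}$ solve \eqref{bpdn} with $\lambda_j=2^j\lambda_0$, $j\geq0$. Let $\hat\jmath$ be the least $j$ such that $\|\x^{(j)}-\x^{(i)}\|_2\leq4D\lambda_i$ for all $i>j$. Under the assumptions of (b),
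\[
\|\x^{(\hat\jmath)}-\xh\|_2\lesssim\frac{\epsilon}{\sqrt{\Delta}}+\frac{\eta}{\sqrt{k}\Delta}+\sqrt{k}\lambda_0.
\]
\end{theorem}

\begin{remark}[\textbf{Recovery Condition}]
By (a), no error estimate exists beyond $\delta^*$. Hence Theorem \ref{T1} implies $\db\leq\delta^*$ when $t>d$.

For fixed $t,\rho,\alpha,w$, the value $\delta^*$ stays away from $0$ and $1$ as $k$ grows, so (b) applies near $\delta^*$ once $\delta_0$ is small. Indeed, a unit vector $\vv$ with $\psi(\vv)\leq0$ has $\|\vv\|_1\leq2\sqrt{(1+\rho)k}$, whence $1\leq\|\vv_{\max(s)}\|_2^2+2\sqrt{(1+\rho)/t}\,\|\vv_{\max(s)}\|_2$. On the other hand, appending $2s$ entries equal to $\|\w_E\|_2^2/(2s)$ to $\w_E$ gives a vector with $\psi=0$ that has a fixed share of its energy outside its $s$ largest entries.
\end{remark}

\begin{remark}[\textbf{Parameter Choice}]
The rule in (c) is Lepskii's balancing principle \cite{Lepskii}. It uses none of $\epsilon$, $\eta$, $\alpha$ and $\Delta$, and $\lambda_0$ may be arbitrarily small. In contrast, \eqref{con} amounts to matching the residual to the noise level. By \eqref{law} and \eqref{conlow}, for sparse signals this loses a factor of order at least $\Delta^{-1/2}$ in the worst case.
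\end{remark}

\begin{IEEEproof}
\textbf{Step 1}: We prove (a). Let $\delta'\in(\delta^*,1)$ and take a unit vector $\vv\in\mathcal{V}_{\delta'}$ with $\psi(\vv)\leq0$. For $A=A_{\vv,\nu}$ with $\nu>0$ and $\z=\epsilon\vv$, \eqref{test} with $\p=\vv$ gives $\|\h\|_2\geq\epsilon/\sqrt{\nu}$ for all $\lambda$ simultaneously. If $\Delta<0$, take $\delta'=\delta$ and let $\nu\downarrow0$. If $\Delta>0$, Lemma \ref{L5}(a) allows $\nu=1-\delta/\delta'$, and we let $\delta'\downarrow\delta^*$.

\textbf{Step 2}: We show that $\Gamma\asymp\sqrt{k}\Delta$. Let $\vv\in\mathcal{V}_\delta$ be a unit vector. Since $\delta<\delta^*$, the number $a=\psi(\vv)/\|\w_E\|_2$ is positive. The vector $\vv'=\vv+a\w_E/\|\w_E\|_2$ satisfies $\psi(\vv')=0$, $\|\vv'\|_2\geq1$ and $\|\vv'_{\max(s)}\|_2\leq\sqrt{\kappa}+a$. With $\kappa^*=2\delta^*/(1+\delta^*)$, the definition of $\delta^*$ yields
\[
a\geq\sqrt{\kappa^*}-\sqrt{\kappa}\geq(\kappa^*-\kappa)/2\geq\Delta/4.
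\]
Thus $\Gamma\geq\|\w_E\|_2\Delta/4$. Since $\|\w_E\|_2^2=(1-\alpha\rho+w^2\alpha\rho)k$ and $\omega\lesssim1/\sqrt{k}$, we have $\Gamma\geq2\omega$ once $C_0$ is large.

Conversely, let $\delta'\in(\delta^*,1)$ and $\beta'=\delta'/\sqrt{1-\delta'^2}$, and let $\p\in\mathcal{V}_{\delta'}$ be a unit vector with $\psi(\p)\leq0$. Lemmas \ref{L5} and \ref{L2}, used with $\delta'$, give $\|\p_F\|_2\leq\beta'\|\p_{F^c}\|_1/\sqrt{s-|F|}$ for $|F|<s$. As $\|\p_F\|_2\leq1$, \eqref{head} holds with $e=1-\beta/\beta'$. Then \eqref{coercive} gives
\[
\Gamma-\omega\leq\sqrt{s}\Big(\frac1\beta-\frac1{\beta'}\Big)\leq\sqrt{s}\,\beta\big(\delta^{-2}-\delta'^{-2}\big)\leq\frac{2\sqrt{s}\,\beta(\delta'-\delta)}{\delta^3}.
\]
Letting $\delta'\downarrow\delta^*$, we obtain $\Gamma\pm\omega\asymp\Gamma\asymp\sqrt{k}\Delta$.

\textbf{Step 3}: The upper bound on $\Err(\lambda)$ in \eqref{law} now follows from \eqref{twosided}. For the lower bound, \eqref{trivial} gives $\sqrt{k}\lambda\lesssim\Err(\lambda)$, and then \eqref{twosided} gives $N/(\Gamma+\omega)\lesssim\Err(\lambda)$. Minimizing over $\lambda$ completes the proof of \eqref{law}.

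\textbf{Step 4}: We prove \eqref{conlow}. Let $A=A_{\vv,\nu}$ with $\nu>0$. Then $A$ is invertible, so \eqref{con} is strictly feasible and has a Lagrange multiplier. A solution with error below $M$ is negative on $E$, so every subgradient of $\|\cdot\|_{\w,1}$ at that solution has $\g_E=-\w_E\neq0$. The multiplier is therefore positive, and the solution satisfies \eqref{kkt} for some $\lambda>0$. Moreover,
\[
\lambda\|\w_E\|_2\leq\|A^T(\bm{b}-A\xs)\|_2\leq\sqrt{1+\delta}\,\epsilon.
\]
In particular, the instance of Step 1 gives $\Err_{\rm con}\geq\epsilon$. This suffices if $\Gamma\geq\|\w_E\|_2/2$, since then $\Delta\gtrsim1$.

Otherwise, take a unit vector $\vv\in\mathcal{V}_\delta$ with $\psi(\vv)\leq\min\{2\Gamma,\|\w_E\|_2/2\}$, and set $\z=\epsilon\vv$ and $\sqrt{\nu}=2\sqrt{1+\delta}\,\psi(\vv)/\|\w_E\|_2$. By \eqref{test}, $\nu\|\h\|_2\geq\sqrt{\nu}\epsilon-\lambda\psi(\vv)\geq\sqrt{\nu}\epsilon/2$. Hence $\|\h\|_2\geq\epsilon/(2\sqrt{\nu})\gtrsim\epsilon/\Delta$.

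\textbf{Step 5}: We prove (c). Put $\Lambda=\Gamma-\omega$, and let $j_0$ be the least $j\geq0$ with $D\lambda_j\geq2\eta/\Lambda+\frac{\epsilon}{2}\sqrt{D/\Lambda}$. Since $\beta(1-\delta)\geq\delta_0^2$, \eqref{twosided} gives $\|\x^{(i)}-\xh\|_2\leq2D\lambda_i$ for all $i\geq j_0$. Thus $j_0$ passes the test, so $\hat\jmath\leq j_0$ and $\|\x^{(\hat\jmath)}-\x^{(j_0)}\|_2\leq4D\lambda_{j_0}$. We conclude that
\[
\|\x^{(\hat\jmath)}-\xh\|_2\leq6D\lambda_{j_0}\leq6\max\big\{D\lambda_0,\ 4\eta/\Lambda+\epsilon\sqrt{D/\Lambda}\big\},
\]
and Step 2 finishes the proof.
\end{IEEEproof}

For the classical BPDN, the constant in the square-root law can be computed exactly.

\begin{theorem}\label{T4}
Let $w=1$, $\eta=0$ and $\epsilon>0$, and fix $t\geq4/3$, so that $\db=\sqrt{(t-1)/t}$. If $\Db=\db-\delta\downarrow0$ and $k\Db\to\infty$, then
\[
\Err_{\rm path}\sim\inf_{\lambda>0}\Err(\lambda)\sim\Err(\lambda^*)\sim\epsilon\sqrt{\frac{\delta+\sqrt{\delta}}{2\Db}},\qquad\text{where}\quad\lambda^*=\frac{\delta^{1/4}(1-\delta^2)}{2\sqrt{k\Db}}\,\epsilon.
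\]
\end{theorem}

\begin{remark}
For $t=2$, the optimal worst-case error is therefore asymptotic to $C\epsilon/\sqrt{1/\sqrt{2}-\delta}$ with $C\approx0.88$. To leading order, knowing $\xh$ when choosing $\lambda$ gives no advantage over $\lambda^*$ in the worst case.
\end{remark}

\begin{IEEEproof}
It suffices to bound $\Err_{\rm path}$ from below and $\Err(\lambda^*)$ from above.

\textbf{Step 1}: For the lower bound, put
\[
\sigma=\frac{1-\db}{\db}\leq1,\qquad\xi=\frac{(1-\sqrt{\db})\Db}{\db(1-\db^2)}.
\]
Let $T\subseteq E^c$ have $\lceil(1+\xi)k/\sigma\rceil\geq s-k$ elements, and let $\vv$ be the unit vector in the direction of $\bm{1}_E+\sigma\bm{1}_T$. Then $\|\vv_E\|_2^2\to\db$. Since $1+(t-1)\sigma^2=2/(1+\db)$,
\[
\|\vv_{\max(s)}\|_2^{-2}=\frac{k+|T|\sigma^2}{k+(s-k)\sigma^2}=\frac{1+\db}{2\db}\big(1+(1-\db)\xi\big)+O(1/k).
\]
Lemma \ref{L5}(a) therefore allows $A=A_{\vv,\nu}$ with
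\[
\nu=1+\delta-2\delta\|\vv_{\max(s)}\|_2^{-2}=\frac{\Db-\delta(1-\db^2)\xi}{\db}+O(1/k)\sim\frac{\Db}{\sqrt{\delta}}.
\]
Let $\xi'=\sigma|T|/k-1\sim\xi$ and $\p=\vv+\xi'\vv_E$, so that $\psi(\p)=0$. We have $\langle\p,\vv\rangle\to1$, and the part of $\p$ orthogonal to $\vv$ has squared norm $\xi'^2\|\vv_E\|_2^2(1-\|\vv_E\|_2^2)$. Hence $\|A\p\|_2^2\sim\nu$ and
\[
\|A^TA\p\|_2^2\sim\nu^2+(1+\delta)^2\xi^2\delta(1-\delta)\sim\frac{2\Db^2}{\delta(1+\sqrt{\delta})}.
\]
With $\z=\epsilon A\p/\|A\p\|_2$, \eqref{test} gives, for all $\lambda$ simultaneously,
\[
\|\h\|_2^2\geq\epsilon^2\frac{\|A\p\|_2^2}{\|A^TA\p\|_2^2}\sim\epsilon^2\,\frac{\delta+\sqrt{\delta}}{2\Db}.
\]

\textbf{Step 2}: For the upper bound, take $\lambda=\lambda^*$ and rescale $(\xh,\z,\lambda,\epsilon)$ so that $\sqrt{k}\lambda=1-\delta^2$. Let $\gamma=\sqrt{t-1}/\beta-1\sim\Db/(\delta(1-\delta^2))$. Then
\[
\epsilon^2/4=\Db/\sqrt{\delta}\sim(1-\delta^2)\sqrt{\delta}\,\gamma.
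\]
We must show that every sequence of instances and solutions has a subsequence along which $\|\h\|_2^2\leq2+2\sqrt{\delta}+o(1)$. We may assume $\|\h\|_2\geq1$, and Theorem \ref{T1} gives $\|\h\|_2=O(1)$. Apply Lemma \ref{L1} with
\[
\mu=\frac{(1-\delta^2)\sqrt{\delta}\,\gamma}{c},\qquad c=\sqrt{\delta}\,\|\h_E\|_2+\sqrt{1-\delta}\,\|\h_{E^c}\|_2\asymp1.
\]
Then $\mu\asymp\gamma$, and $\p$ has defect $e=\mu\|\h\|_2/(1-\delta)=O(\gamma)$. Put $x=\|\p_E\|_2$ and $y=\|\p_{E^c}\|_1/\sqrt{k}$. Since $\psi(\p)\geq\sqrt{k}(y-x)$, \eqref{L1b} gives
\begin{align}\label{basic}
\mu\langle\h,\h-\p\rangle+(1-\delta^2)(y-x)\leq\epsilon\|A\p\|_2-\|A\p\|_2^2\leq\epsilon^2/4.
\end{align}
The first term is nonnegative, so $y\leq x+O(\gamma)$. Also, \eqref{head} with $F=E$ gives $x\leq y+e$. Passing to a subsequence, we may assume that $x$ and $y$ converge to a common limit $x_0$.

\textbf{Step 3}: Suppose $x_0=0$. Then $\|\p\|_1=o(\sqrt{k})$. Thus $\|\p_{\max(k)}\|_2\to0$ by \eqref{head}, and $\|\p-\p_{\max(k)}\|_2\leq\|\p\|_1/\sqrt{k}\to0$. By \eqref{L1a}, $\|A\p\|_2^2=o(\gamma)$, so $\epsilon\|A\p\|_2=o(\gamma)$. Inserting $y-x\geq-e$ into \eqref{basic} and dividing by $\mu$, we get $\|\h\|_2^2\leq(1+\delta)\|\h\|_2+o(1)$. This suffices, because $(1+\delta)^2\leq2+2\sqrt{\delta}$.

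\textbf{Step 4}: Suppose from now on that $x_0>0$. By \eqref{fine} with $F=E$ and by \eqref{L1a},
\[
x\leq\|\p_H\|_2\leq\frac{\beta_a}{\beta}\cdot\frac{y}{1+\gamma}+\frac{\mu\langle\p_H,\h\rangle}{a\|\p_H\|_2}.
\]
The last term is $O(\gamma)$. Hence $\beta_a/\beta\to1$ and $\|\p_{H\setminus E}\|_2\to0$. The first limit and \eqref{betaa} give $a=1-\delta^2+o(1)$. The second gives $\langle\p_H,\h\rangle/\|\p_H\|_2\leq\|\h_E\|_2+o(1)$. Substituting these back and using $\beta_a\leq\beta$, we obtain
\begin{align}\label{gain}
(1-\delta^2)(y-x)\geq(1-\delta^2)\gamma x-\mu\|\h_E\|_2-o(\gamma)=\mu\Big(\frac{cx}{\sqrt{\delta}}-\|\h_E\|_2-o(1)\Big).
\end{align}

\textbf{Step 5}: We bound $\|\p_{E^c}\|_2$. Fix $r\in(0,\db^2)$. Let $J$ index the $\lceil rk\rceil$ largest entries of $\p$ outside $E$ in magnitude, appending zeros if necessary, which preserves \eqref{head}. Put $u=\|\p_J\|_1/(r\sqrt{k})\leq y/r$. The entries outside $E\cup J$ have magnitude at most $u/\sqrt{k}$, so
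\[
\|\p_{E^c}\|_2^2\leq\|\p_J\|_2^2+uy.
\]
Squaring \eqref{head} with $F=E\cup J$ gives
\[
\big(x_0^2+\|\p_J\|_2^2\big)\Big(1-\frac{r}{t-1}\Big)\leq(x_0-ru)^2+o(1).
\]
We have $0\leq ru\leq y$ and $\|\p_J\|_2^2\geq ru^2-o(1)$. It follows that
\[
\|\p_J\|_2^2\leq\frac{rx_0^2}{t-1-r}+o(1),\qquad\Big(1-\frac{r}{\db^2}\Big)u^2+2x_0u\leq\frac{x_0^2}{t-1}+o(1).
\]
As $r\downarrow0$, the positive root of the corresponding quadratic equation in $u$ tends to $x_0(1-\db)/\db$. Taking the upper limit along the sequence and then letting $r\downarrow0$, we find $\limsup\|\p_{E^c}\|_2^2\leq x_0^2(1-\db)/\db$. Consequently,
\begin{align}\label{inner}
\langle\h,\p\rangle\leq x\|\h_E\|_2+\|\p_{E^c}\|_2\|\h_{E^c}\|_2\leq\frac{cx}{\sqrt{\delta}}+o(1).
\end{align}
Finally, insert \eqref{gain} and \eqref{inner} into \eqref{basic} and divide by $\mu$. The terms $cx/\sqrt{\delta}$ cancel, and $\epsilon^2/(4\mu)=c+o(1)$. Hence
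\[
\|\h\|_2^2\leq(1+\sqrt{\delta})\|\h_E\|_2+\sqrt{1-\delta}\,\|\h_{E^c}\|_2+o(1)\leq\sqrt{2+2\sqrt{\delta}}\;\|\h\|_2+o(1),
\]
which is the required bound.
\end{IEEEproof}

\section{Conclusion}
We have determined the worst-case error of the weighted BPDN with PKSI as a function of the noise level, the signal tail, the parameter $\lambda$ and the distance $\Delta$ to the critical RIC. A well-chosen $\lambda$, which can be selected from the data, amplifies the noise by a factor of order $\Delta^{-1/2}$. This order is optimal among all tuning rules, whereas the constrained model loses at least $\Delta^{-1}$. Two questions remain open: the exact order inside the window $\Delta=O(1/k)$, and the exact constant of the square-root law when $w<1$ or $t<4/3$.

\end{document}
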